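\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bc}{\beta_{\mathrm{c}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Phase transition in the potential-minimizing Nash equilibrium of the lattice Ising game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the discounted Ising game with entropic control cost on a $d$-dimensional periodic lattice, with $n$ players per site and nearest-neighbor interactions. We consider the open-loop Nash equilibrium that minimizes the potential of the game. This equilibrium is Markovian and satisfies detailed balance at every finite size. For $d\ge2$, every $n\ge1$, and every positive discount rate, we prove that it relaxes in a time independent of the volume at high temperature and has long-range order at low temperature. As $n\to\infty$ after the infinite-volume limit, the onset of order and the magnetization in the ordered phase converge to those of the mean-field Ising game. For $d=1$ and positive discount rate there is no long-range order, whatever the temperature and $n$. Markov perfect equilibria with private control costs are not treated.
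\end{abstract}

\maketitle

\section{Introduction}

Large populations of forward-looking players are usually described by mean-field game (MFG) theory \cite{LL,HMC}. Equilibria of an MFG can bifurcate, and such bifurcations are interpreted as phase transitions \cite{YMMS,CCS,HS}. Hiura, Koike, and Kanazawa \cite{HKK} recently studied an Ising game in which each player pays a relative entropy for controlling the flip rate of a spin. They found that the stationary MFG equilibria are Gibbsian and acquire a magnetization $\pm m_*(\beta)$ when the inverse temperature exceeds
\begin{align}\label{eq:bc}
\bc=\frac{2(r+2)}{J},
\end{align}
where $r$ is the discount rate and $J$ is the coupling constant.

In statistical mechanics, a mean-field bifurcation does not decide whether a system with local interactions orders. Fluctuations destroy the order of the Ising chain, and Peierls' argument \cite{Peierls} is needed to see that order survives in two dimensions. The same question arises for the Ising game when each player has a fixed, finite number of neighbors.

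Earlier results do not answer it. Myopic players with logit responses generate the ordinary stochastic Ising model \cite{Blume}, and static quantal response equilibria on graphs are studied in Ref.~\cite{LSS}. In neither case do the players anticipate the future. Feldman, Kim, and Palmer \cite{FKP} introduced a spatial Ising game with forward-looking players and an entropic cost. They write down its finite-player control problem, but their theorems concern potential minimizers of the deterministic model obtained after the mean-field limit. For stochastic dynamic games on sparse graphs, Refs.~\cite{LS,NT,CR} establish decay of correlations or of the influence of distant players, rather than long-range order.

In this paper, we prove that the Ising game has a phase transition on the lattice. Away from the mean-field limit the notion of equilibrium matters, so we specify ours. We keep the individual costs of Ref.~\cite{HKK} and use open-loop strategies. The game then has an exact potential \cite{MS}, and we study the Nash equilibrium that minimizes it. This is the usual selection for potential MFGs \cite{FKP,CD}. The selected equilibrium is also the unique stationary Markov perfect equilibrium of the game in which all players pay the potential. It need not be Markov perfect for the individual costs, which is the finite-player notion used in Ref.~\cite{HKK}.

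We place $n$ players at each site of a $d$-dimensional torus and fix any $r>0$. For $d\ge2$ and every $n$, including $n=1$, this equilibrium is disordered at high temperature and ordered at low temperature. The threshold for order tends to $\bc$ as $n\to\infty$, and the magnetization tends to $m_*(\beta)$ for $\beta>\bc$. Here the volume is sent to infinity first. For $d=1$ there is no order for any $n$ or $\beta$. Thus, for this equilibrium, the mean-field transition is the large-$n$ limit of a true phase transition precisely when $d\ge2$.

For classical spins with weak interactions of long but finite range, results of this type are due to Cassandro and Presutti \cite{CP} and Bovier and Zahradn\'ik \cite{BZ}, following Lebowitz and Penrose \cite{LP}. The new difficulty is that the Hamiltonian of the game is a value function. It is known only as the solution of a nonlinear equation, and it has no reason to be of finite range. Our contour estimate avoids evaluating it and uses a variational principle for the stationary law instead. For $\beta<\bc$, we show that the response to flipping one spin follows the linearized MFG system, with an error that is summable over the lattice.

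Section~\ref{sec:general} constructs the equilibrium and its variational principle on an arbitrary finite network. Section~\ref{sec:model} introduces the lattice game and states the theorems. Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the Appendices.

\section{General structure}\label{sec:general}

\subsection{Finite-player game}

Let $V$ be a finite set of players. For $s\in\{-1,+1\}^V$, we write $s^i$ for the configuration with spin $i$ flipped and $s^{i\pm}$ for the one with spin $i$ set to $\pm1$. We put $\nabla_if(s)=f(s^i)-f(s)$, and $\nu(f)$ denotes the mean of $f$ under a law $\nu$. The couplings satisfy $J_{ij}=J_{ji}\ge0$, $J_{ii}=0$, and $\sum_jJ_{ij}=J>0$. Define
\begin{align}
h_i(s)=\frac\beta2\sum_jJ_{ij}s_j,\qquad H(s)=-\frac14\sum_is_ih_i(s),\qquad \ell(\lambda)=\lambda\ln\lambda-\lambda+1 .
\end{align}

We use the Poisson representation of controlled jumps \cite{CF}. Each player has an independent Poisson process of unit intensity on $(0,\infty)^2$. A strategy of player $i$ is a bounded process $\lambda_i\ge0$ that is predictable with respect to all these processes and the initial configuration. The spin $S_i$ flips at time $t$ when the $i$-th Poisson process has a point $(t,z)$ with $z\le\lambda_i(t)$. For a discount rate $r>0$, player $i$ pays
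\begin{align}
C_i=\bbE\int_0^\infty dt\,e^{-rt}\Big[-\frac12S_i(t)h_i(S(t))+\ell(\lambda_i(t))\Big].
\end{align}
This is the cost of Ref.~\cite{HKK}, with general couplings, multiplied by $\beta/2$. A strategy profile is an open-loop Nash equilibrium if no player $i$ can lower $C_i$ while the processes $\lambda_j$, $j\ne i$, are held fixed.

\subsection{Potential equilibrium}

The potential of the game is
\begin{align}
\Phi=\bbE\int_0^\infty dt\,e^{-rt}\Big[H(S(t))+\sum_i\ell(\lambda_i(t))\Big].
\end{align}
The difference $\Phi-C_i$ does not depend on $\lambda_i$, so every minimizer of $\Phi$ is an open-loop Nash equilibrium. The associated Hamilton--Jacobi--Bellman (HJB) equation is
\begin{align}\label{eq:HJB}
rw=H+\sum_i(1-a_i),\qquad a_i\coloneqq e^{-\nabla_iw}.
\end{align}
The following facts are standard in optimal control. We prove them in Appendix~\ref{app:value}.

\begin{proposition}\label{prop:value}
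For any function $H$, Eq.~\eqref{eq:HJB} has a unique solution. The solutions $w,\tilde w$ for two functions $H,\tilde H$ satisfy
\begin{align}\label{eq:comparison}
\|w-\tilde w\|_\infty\le r^{-1}\|H-\tilde H\|_\infty .
\end{align}
For every initial law, $\lambda_i(t)=a_i(S(t-))$ is the unique minimizer of $\Phi$, up to null sets. These rates also form the unique stationary Markov perfect equilibrium of the game in which every player pays $\Phi$.
\end{proposition}

We call this profile the \emph{potential equilibrium}. All results below refer to it. By uniqueness, $w$ is invariant under the global spin flip and under every permutation of players that preserves the couplings.

\subsection{Gibbsian structure and variational principle}

The potential equilibrium is the Markov chain with generator $\cL=\sum_ia_i\nabla_i$. It satisfies detailed balance with respect to
\begin{align}
\mu(s)=Z^{-1}e^{-2w(s)},
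\end{align}
because $\mu(s)a_i(s)=\sqrt{\mu(s)\mu(s^i)}$. With $v=2w/\beta$, this is the Gibbs form $e^{-\beta v}$ found in Ref.~\cite{HKK} for the MFG.

Let $\tau$ be the relaxation time, that is, the inverse spectral gap of $\cL$. Let $M=|V|^{-1}\sum_is_i$. Since $\mu(M)=0$ and $\mu(a_i)\le1$, the Poincar\'e inequality gives
\begin{align}\label{eq:poincare}
\mu(M^2)\le\frac{2\tau}{|V|}.
\end{align}

Although $w$ is not explicit, $\mu$ minimizes an explicit functional. For a law $\nu$ on $\{-1,+1\}^V$, define
\begin{align}\label{eq:F}
\cF(\nu)=\nu(H)+\cS(\nu),\qquad
\cS(\nu)=\sum_i\Big[1-\sum_s\sqrt{\nu(s)\nu(s^i)}\Big]+\frac r2\sum_s\nu(s)\ln\big(2^{|V|}\nu(s)\big).
\end{align}
The two parts of $\cS$ are a discrete Fisher information and a relative entropy. Continuum functionals of this kind appear in mean-field optimization \cite{CCRW}.

\begin{proposition}\label{prop:var}
The law $\mu$ is the unique minimizer of $\cF$. If $\nu\propto e^g\mu$ and $D$ denotes relative entropy, then
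\begin{align}\label{eq:tilt}
\cF(\nu)-\cF(\mu)\le\frac r2D(\nu\|\mu)+\sum_i\Big[\cosh\frac{\|\nabla_ig\|_\infty}{2}-1\Big].
\end{align}
\end{proposition}

\begin{proof}
Write an arbitrary law as $\nu=\phi^2\mu$ with $\phi\ge0$. Eliminate $H$ by Eq.~\eqref{eq:HJB}, and use $w=-\frac12\ln\mu+\text{const}$ and detailed balance. This gives
\begin{align}
\cF(\nu)-\cF(\mu)=\frac r2D(\nu\|\mu)+\frac12\sum_i\mu\big(a_i(\nabla_i\phi)^2\big),
\end{align}
which proves the first claim. For $\phi\propto e^{g/2}$, the $i$-th term, including the factor $\frac12$, equals $\sum_s\sqrt{\nu(s)\nu(s^i)}\,[\cosh(\nabla_ig(s)/2)-1]$. Finally, $\sum_s\sqrt{\nu(s)\nu(s^i)}\le1$.
\end{proof}

\section{Model: lattice Ising game}\label{sec:model}

\subsection{Definition}

Let $\bbT=(\mathbb Z/L\mathbb Z)^d$ with $L\ge4$, and let $V=\bbT\times\{1,\dots,n\}$. We write $i\in x$ when player $i$ lives at site $x$. We set $J_{ij}=J/(2dn)$ if $i$ and $j$ live at neighboring sites, and $J_{ij}=0$ otherwise. The case $n=1$ is the usual nearest-neighbor lattice. In terms of $m_x=n^{-1}\sum_{i\in x}s_i$,
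\begin{align}\label{eq:H}
\frac{H}{n\beta J}=-\frac1{8d}\sum_{\langle xy\rangle}m_xm_y=\frac1{16d}\sum_{\langle xy\rangle}(m_x-m_y)^2-\frac18\sum_xm_x^2 ,
\end{align}
where $\langle xy\rangle$ runs over the edges of $\bbT$. If $i\in x$, $j\in y$, and $x\ne y$, then $\mu(s_is_j)=\mu(m_xm_y)$ by symmetry.

For independent spins of mean $m$, the values of $\cS$ and $\cF$ per player are
\begin{align}
\varsigma(m)=1-\sqrt{1-m^2}+\frac r2\int_0^m\operatorname{artanh}z\,dz,\qquad f(m)=\varsigma(m)-\frac{\beta J}8m^2 .
\end{align}
The equation
\begin{align}
2f'(m)=r\operatorname{artanh}m+\frac{2m}{\sqrt{1-m^2}}-\frac{\beta J}2m=0
\end{align}
is the stationary MFG equation of Ref.~\cite{HKK}. The function $2f'(m)/m$ is a power series in $m^2$ that diverges as $m\uparrow1$. Its constant term is $J(\bc-\beta)/2$ and all its other coefficients are positive. Hence, for $\beta>\bc$, the function $f$ has exactly two minimizers $\pm m_*(\beta)$ in $[-1,1]$, and $f''(m_*)>0$.

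\subsection{Disordered phase}

\begin{theorem}\label{thm:high}
Let $r>0$. The potential equilibrium has the following properties.
\begin{enumerate}
\item[(a)] If $\beta\le\bc/2$, then $\tau\le3$. This holds for all couplings allowed in Sec.~\ref{sec:general}.
\item[(b)] For each $\beta_0<\bc$ there are $n_0$ and $\tau_0$, depending only on $r$ and $\beta_0J$, such that the lattice game has $\tau\le\tau_0$ for all $\beta\le\beta_0$, $n\ge n_0$, $d\ge1$, and $L\ge4$.
\end{enumerate}
\end{theorem}

By Eq.~\eqref{eq:poincare}, $\mu(M^2)=O(1/|V|)$ in both cases. In part (b), the magnetization therefore vanishes in infinite volume at fixed $n$, and not merely as $n\to\infty$. Part (a) is proved in Appendix~\ref{app:mono} by a maximum principle. Part (b) is proved in Appendix~\ref{app:high} by a continuity argument in $\beta$.

\subsection{Phase transition in two or more dimensions}

\begin{theorem}\label{thm:low}
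Let $d\ge2$, $r>0$, and $\epsilon>0$. The following bounds hold in the potential equilibrium for all $L\ge4$ and all $x,y\in\bbT$.
\begin{enumerate}
\item[(a)] There is $B$, depending only on $d$ and $\epsilon$, such that $\mu(m_xm_y)\ge1-\epsilon$ for all $\beta\ge B\bc$ and all $n\ge1$.
\item[(b)] For each $\beta>\bc$ there is $n_1$, depending only on $d$, $\epsilon$, $r$, and $\beta J$, such that $|\mu(m_xm_y)-m_*(\beta)^2|\le\epsilon$ for all $n\ge n_1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}, and its idea is as follows. Suppose that some contour is not very unlikely. By Eq.~\eqref{eq:tilt}, a smooth tilt of $\mu$ makes that contour nearly typical at a small cost in $\cF$. We then flip one side of the contour and replace the spins near it by independent ones. The flip leaves $\cS$ unchanged, and the replacement lowers $\cF$ by more than the tilt raised it. This contradicts the minimality of $\mu$.

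Define the order parameter and the threshold for order by
\begin{align}
q_{d,n}(\beta)=\limsup_{L\to\infty}\mu(M^2),\qquad \beta_{d,n}=\inf\{\beta:q_{d,n}(\beta)>0\}.
\end{align}
Since $\mu(M^2)$ is the average of $\mu(m_xm_y)$ over $x$ and $y$, the two theorems give the phase transition.

\begin{corollary}
For $d\ge2$ there is $B_d<\infty$ such that the potential equilibrium satisfies $\bc/2\le\beta_{d,n}\le B_d\bc$ for all $r>0$ and $n\ge1$. Moreover, for each $r>0$,
\begin{align}
\lim_{n\to\infty}\beta_{d,n}=\frac{2(r+2)}J,\qquad\lim_{n\to\infty}q_{d,n}(\beta)=m_*(\beta)^2\quad(\beta>\bc).
\end{align}
\end{corollary}

Wherever Theorem~\ref{thm:low} gives long-range order, Eq.~\eqref{eq:poincare} shows that the relaxation time grows at least in proportion to the volume.

\subsection{One dimension and the role of discounting}

\begin{theorem}\label{thm:one}
For $d=1$ and all $r>0$, $\beta>0$, and $n\ge1$, the potential equilibrium satisfies
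\begin{align}
\mu(M^2)\le2L^{-\alpha},\qquad\alpha=\log_2\big(1+e^{-n\beta J/r}\big).
\end{align}
In particular, $\beta_{1,n}=\infty$.
\end{theorem}

\begin{proof}
As for classical chains \cite{BLP}, we use that a domain wall has bounded cost. Let $\Sigma$ flip all spins in an interval $I$. Only two edges change, so $\|H\circ\Sigma-H\|_\infty\le n\beta J/2$. The function $w\circ\Sigma$ solves Eq.~\eqref{eq:HJB} with $H\circ\Sigma$. By Eq.~\eqref{eq:comparison}, $\mu(\Sigma s)\ge c\,\mu(s)$ with $c=e^{-n\beta J/r}$.

Let $M_I$ be the mean spin in $I$, and put $v_l=\mu(M_I^2)$ for $|I|=l$. If $2l\le L$ and $I'$ is the next interval of length $l$, then
\begin{align}
v_l-v_{2l}=\tfrac14\mu\big((M_I-M_{I'})^2\big)\ge\tfrac c4\mu\big((M_I+M_{I'})^2\big)=c\,v_{2l}.
\end{align}
Thus $v_l\le l^{-\alpha}$ when $l\le L$ is a power of two. Since $M$ is an average of translates of $M_I$, we have $\mu(M^2)\le v_l$. Take the power of two with $L/2<l\le L$.
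\end{proof}

Discounting is essential here. At $r=0$, the functional $\cF(\nu)$ is the energy of the vector $\sqrt\nu$ for the transverse-field Ising Hamiltonian $H+\sum_i(1-\sigma_i^x)$. This is the familiar linearization of undiscounted entropic control \cite{Todorov}. The ground state is unique by the Perron--Frobenius theorem, so $\mu$ converges to its square as $r\downarrow0$ at fixed $L$.

For $d=n=1$, the Hamiltonian is $-g\sum_k\sigma^z_k\sigma^z_{k+1}-\sum_k\sigma^x_k$ plus a constant, with $g=\beta J/8$. Pfeuty \cite{Pfeuty} showed that its ground-state $\sigma^z$ correlation tends at large distance to $(1-g^{-2})^{1/4}$ for $g>1$, and to zero otherwise. Therefore
\begin{align}
\lim_{x\to\infty}\lim_{L\to\infty}\lim_{r\downarrow0}\mu(s_0s_x)=\big[1-(8/\beta J)^2\big]^{1/4}\qquad(\beta J>8).
\end{align}
A chain of infinitely patient players thus orders, whereas by Theorem~\ref{thm:one} any positive discount rate destroys this order.

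\section{Conclusion}\label{sec:conclusion}

The potential equilibrium of the discounted Ising game satisfies detailed balance on every finite network. On the lattice it has a phase transition for $d\ge2$ and no long-range order for $d=1$. For $d\ge2$, the critical point and the magnetization of the mean-field game are recovered as the number of players per site grows.

Several questions remain. We have not shown that $q_{d,n}(\beta)$ is monotone in $\beta$, and we have not determined critical exponents at fixed $n$. Our results do not describe other open-loop equilibria. They also do not cover Markov perfect equilibria with individual costs, for which we know of no analogue of Proposition~\ref{prop:var} on the lattice.

\appendix

\section{Proof of Proposition \ref{prop:value}}\label{app:value}

At a maximum of $w-\tilde w$ we have $a_i\ge\tilde a_i$ for every $i$, so $r(w-\tilde w)\le H-\tilde H$ there. This proves Eq.~\eqref{eq:comparison} and uniqueness.

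For existence, take a minimizer $\nu$ of the continuous function $\cF$. It is strictly positive. Otherwise, mixing in a fraction $\epsilon$ of the uniform law would lower the entropy term by an amount of order $\epsilon\ln(1/\epsilon)$, while the remaining terms, being convex, would rise by at most $O(\epsilon)$. The Lagrange condition is
\begin{align}
H(s)+\sum_i\Big[1-\sqrt{\nu(s^i)/\nu(s)}\Big]+\frac r2\ln\nu(s)=\text{const}.
\end{align}
Hence $-\frac12\ln\nu$ plus a suitable constant solves Eq.~\eqref{eq:HJB}.

For $\lambda\ge0$ we have $\ell(\lambda)+\lambda\nabla_iw=1-a_i+a_i\ell(\lambda/a_i)$. Dynkin's formula for $e^{-rt}w(S(t))$ therefore gives, for any strategy profile,
\begin{align}
\Phi=\bbE\,w(S(0))+\bbE\int_0^\infty dt\,e^{-rt}\sum_ia_i(S(t))\,\ell\Big(\frac{\lambda_i(t)}{a_i(S(t))}\Big).
\end{align}
Since $\ell\ge0$ vanishes only at $1$, the rates $a_i$ are the unique minimizer. In particular, they are Markov perfect when everybody pays $\Phi$.

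Conversely, let $\lambda_i(s)$ be a stationary Markov perfect equilibrium of that game. Its common value $\tilde w$ satisfies $r\tilde w=H+\sum_i[\ell(\lambda_i)+\lambda_i\nabla_i\tilde w]$. By the Bellman equation of player $i$, the rate $\lambda_i(s)$ minimizes the $i$-th bracket. Hence $\tilde w$ solves Eq.~\eqref{eq:HJB}, and $\lambda_i=a_i$.

\section{Monotonicity and proof of Theorem \ref{thm:high}(a)}\label{app:mono}

Define the effective field $u_i(s)=w(s^{i-})-w(s^{i+})$. It does not depend on $s_i$, and $a_i=e^{-s_iu_i}$. Let $k_{ij}=\|\nabla_ju_i\|_\infty$. This matrix is symmetric with zero diagonal, and we write $\|k\|$ for its largest row sum.

For $l\ne i$ we have $a_l(s^{i+})=a_l(s^{i-})e^{\nabla_lu_i}$. Subtracting Eq.~\eqref{eq:HJB} at $s^{i+}$ from the same equation at $s^{i-}$ gives
\begin{align}\label{eq:u}
G(u_i,h_i)=-s_i\sum_{l\ne i}a_l\big(e^{-s_i\nabla_lu_i}-1\big),\qquad G(u,h)\coloneqq ru+2\sinh u-h .
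\end{align}

\begin{lemma}\label{lem:mono}
Each $u_i$ is nondecreasing in $s$, and $|u_i|\le\beta/\bc$. Moreover,
\begin{align}\label{eq:riccati}
(r+4)\|k\|\le\beta J+e^{\beta/\bc}\|k\|^2 .
\end{align}
\end{lemma}

\begin{proof}
At a maximum of $u_i$, the right-hand side of Eq.~\eqref{eq:u} is nonpositive. Since $u_i$ is odd in $s$, this gives $(r+2)\|u_i\|_\infty\le\beta J/2$.

Monotonicity follows if $\Xi(s,t)=w(s\vee t)+w(s\wedge t)-w(s)-w(t)$ is nonpositive. The corresponding expression for $H$ is nonpositive. By Eq.~\eqref{eq:HJB}, it suffices to show that, at a pair maximizing $\Xi$,
\begin{align}\label{eq:four}
a_i(s\vee t)+a_i(s\wedge t)\ge a_i(s)+a_i(t)\qquad\text{for all }i.
\end{align}
If $s_i=+1$ and $t_i=-1$, flipping $s_i$ and flipping $t_i$ give $a_i(s\vee t)\ge a_i(s)$ and $a_i(s\wedge t)\ge a_i(t)$, respectively. The opposite case is symmetric. If $s_i=t_i$, flipping either one of them shows that one of the two rates on the left, say $p$, is at least $\max\{a_i(s),a_i(t)\}$. Flipping both gives $a_i(s\vee t)a_i(s\wedge t)\ge a_i(s)a_i(t)$. The left side of Eq.~\eqref{eq:four} then exceeds the right side by at least $(p-a_i(s))(p-a_i(t))/p\ge0$.

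Now fix $i\ne j$, and let superscripts denote the values of $(s_i,s_j)$. The function $\Delta=w^{+-}+w^{-+}-w^{++}-w^{--}$ is nonnegative, has maximum $k_{ij}$, and satisfies
\begin{align}
r\Delta=\beta J_{ij}+\sum_l\big(a_l^{++}+a_l^{--}-a_l^{+-}-a_l^{-+}\big).
\end{align}
The term $l=i$ equals $-2[\sinh u_i(s^{j+})-\sinh u_i(s^{j-})]\le-2\Delta$, and the term $l=j$ obeys the same bound. For any other $l$, we have $a_l^{++}a_l^{--}\le a_l^{+-}a_l^{-+}$ at a maximum of $\Delta$. By monotonicity, the largest of these four rates, $p$, is $a_l^{++}$ or $a_l^{--}$. The $l$-th term is therefore at most
\begin{align}
(p-a_l^{+-})(p-a_l^{-+})/p\le e^{\beta/\bc}k_{il}k_{lj}.
\end{align}
Summing the resulting bound on $(r+4)k_{ij}$ over $j$ gives Eq.~\eqref{eq:riccati}.
\end{proof}

We use the basic coupling $(S,S')$ of two copies of the chain \cite{Liggett}. Spins that agree flip together at the largest possible rate, and spins that disagree flip independently. By Lemma~\ref{lem:mono}, this coupling preserves $S\ge S'$. Write $\delta u_i=u_i(S)-u_i(S')\ge0$.

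Suppose that, from any single initial disagreement, the expected number of disagreements at time $t$ is at most $e^{-\gamma t}$. Then $e^{t\cL}$ contracts the seminorm $\max_i\|\nabla_i\phi\|_\infty$ by this factor. Taking $\phi$ to be an eigenfunction shows that $\tau\le1/\gamma$.

The drift of a spin is
\begin{align}\label{eq:b}
\cL s_i=b(s_i,u_i),\qquad b(s,u)\coloneqq2\sinh u-2s\cosh u .
\end{align}
We have $\partial_sb\le-2$, and $\partial_ub\le2e^{|u|}$ for $|s|\le1$. Hence the number $N=\frac12\sum_i(S_i-S_i')$ of disagreements obeys
\begin{align}
\frac{d}{dt}\bbE N\le-\big(2-e^{\beta/\bc}\|k\|\big)\bbE N .
\end{align}
For $\beta\le\bc/2$, Eq.~\eqref{eq:riccati} excludes $\|k\|=1$, because $r+4>r+2+\sqrt e$. The norm $\|k\|$ vanishes at $\beta=0$ and is continuous in $\beta$ by Eq.~\eqref{eq:comparison}. Thus $\|k\|<1$ and $1/\tau\ge2-\sqrt e>1/3$.

\section{Proof of Theorem \ref{thm:high}(b)}\label{app:high}

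Throughout this appendix, $\beta\le\beta_0<\bc$ and $n\ge2$. In particular, $|u_i|\le1$. Let $P$ be the transition matrix of simple random walk on $\bbT$, so that $h_i=\frac{\beta J}2(Pm)_x$ for $i\in x$. Put $\kappa_{xy}=\sum_{i\in x}k_{il}$ for any $l\in y$. This matrix is symmetric and translation invariant, with row sums $\|k\|$. Players at one site are exchangeable, so $k_{il}\le2\kappa_{xy}/n$ for $i\in x$ and $l\in y$.

\subsection{Continuity argument}

Fix a player $j$ at the origin and start the coupling from $(s^{j+},s^{j-})$. Let $N_x(t)$ count the disagreements at site $x$, and define
\begin{align}
p_x(t)=\bbE N_x(t),\qquad U_x(t)=\frac12\sum_{i\in x}\bbE\,\delta u_i(t),\qquad\Theta(t)=\sum_x\max_sp_x(t).
\end{align}
These quantities satisfy
\begin{align}\label{eq:basic}
0\le U_x\le\tfrac12(\kappa p)_x,\qquad\Theta(2t)\le\Theta(t)^2,\qquad\|k\|\le4\sum_x\max_sU_x(0).
\end{align}
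The first bound follows from the definition of $\kappa$. For the second, note that $\max_sp_x(t)$ is the largest change of $\frac n2e^{t\cL}m_x$ under one flip at the origin, and sum over the disagreements present at time $t$. For the third, take $i\in x$, $i\ne j$, and a configuration attaining $k_{ij}$. Since $u_i$ does not depend on $s_i$, we may let $s_i$ be a majority value among the players at $x$ other than $i$ and $j$. By exchangeability, at least half of the players at $x$ other than $j$ then attain the same maximum. Thus $\kappa_{x0}\le4\max_sU_x(0)$.

Because $\beta_0J<2(r+2)$, we can choose $0<\eta<\min\{r,1\}$ such that
\begin{align}
\vartheta\coloneqq\frac{\beta_0J}{(2-\eta)(r+2-\eta)}<1 .
\end{align}
Set $K=6/(1-\vartheta)$ and $A=9K$, and choose $T$ with $K(1+A)e^{-\eta T}\le\frac12$. We will prove that, for $n\ge n_0$,
\begin{align}\label{eq:boot}
\|k\|\le A\ \text{ and }\ \Theta(T)\le1\quad\Longrightarrow\quad\|k\|\le8K\ \text{ and }\ \Theta(T)\le\tfrac12 .
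\end{align}
The hypothesis holds at $\beta=0$, and both quantities are continuous in $\beta$. The conclusion therefore holds on all of $[0,\beta_0]$, which gives $\tau\le T/\ln2$.

Assume the hypothesis of Eq.~\eqref{eq:boot}. From now on $0\le t\le2T$, and constants $C$ depend only on $r$ and $\beta_0J$.

\subsection{Concentration}

We need a concentration bound that remains valid when weighted by the number of disagreements. Let $Q=\mathrm{Id}+P+\kappa$, whose row and column sums are at most $A+2$. Let $S''$ be a copy of $S$ independent of $(S,S')$, and put
\begin{align}
Z_x=\big(m_x(S)-m_x(S'')\big)^2+\big(m_x(S')-m_x(S'')\big)^2+n^{-1}.
\end{align}
The field $u_i$ depends only on how many other players at each site have spin $+1$. Hence, for $i,i'\in x$ and any configurations $s,s'$,
\begin{align}\label{eq:lip}
|u_i(s)-u_{i'}(s')|\le\sum_z\kappa_{xz}\big(|m_z(s)-m_z(s')|+2/n\big).
\end{align}
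By Eqs.~\eqref{eq:b} and \eqref{eq:lip}, the drifts of $m_x$ in the three copies differ by at most $C(Q\sqrt Z)_x$. Their jumps have size $2/n$ and total rate at most $Cn$. The generator $\cL_3$ of the triple therefore satisfies $\cL_3Z_x\le C(QZ)_x$. As $Z_x(0)\le5/n$, we get $\bbE Z_x\le C/n$.

The count $N_y$ increases by one at a rate at most $e(\kappa N)_y$. Any jump changes $Z_x$ by at most $C/n\le CZ_x$. Hence
\begin{align}
\cL_3(N_yZ_x)\le CN_y(QZ)_x+C(QN)_yZ_x .
\end{align}
Gr\"onwall's inequality for the vector $(\max_x\bbE[N_yZ_x])_y$ yields $\bbE[N_yZ_x]\le5n^{-1}(e^{CQ})_{y0}$. Since $Z_x\ge1/n$, it follows that
\begin{align}\label{eq:weighted}
p_y\le5(e^{CQ})_{y0},\qquad\bbE\big[N_y\sqrt{Z_x}\big]\le5n^{-1/2}(e^{CQ})_{y0}.
\end{align}

Define a deterministic trajectory by
\begin{align}
\bar u_x=\frac1n\sum_{i\in x}\bbE\,u_i(S),\qquad\dot{\bar m}_x=b(\bar m_x,\bar u_x),\quad\bar m_x(0)=m_x(S(0)),\qquad\bar h=\frac{\beta J}2P\bar m .
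\end{align}
Then $|\bar m_x|<1$ for $t>0$. Equation~\eqref{eq:lip} gives $\bbE|u_i(S)-\bar u_x|\le Cn^{-1/2}$ for $i\in x$. Equation~\eqref{eq:b} then gives $|\bbE m_x(S)-\bar m_x|\le Cn^{-1/2}$.

Let $\zeta_x$ be the maximum of $|m_x-\bar m_x|+|u_i-\bar u_x|+|h_i-\bar h_x|$ over $i\in x$ and over the two copies $S,S'$. By Eq.~\eqref{eq:lip}, $\zeta_x\le C\,\bbE[(Q\sqrt Z)_x\mid S,S']$. Thus
\begin{align}\label{eq:zeta}
\bbE\zeta_x\le Cn^{-1/2},\qquad\bbE[N_y\zeta_x]\le Cn^{-1/2}(e^{CQ})_{y0}.
\end{align}
Finally, $\sum_lk_{il}^2\le C/n$, so Eq.~\eqref{eq:u} gives $\cL u_i=G(u_i,h_i)+O(1/n)$. Consequently,
\begin{align}\label{eq:ubar}
\dot{\bar u}_x=G(\bar u_x,\bar h_x)+O(n^{-1/2}).
\end{align}

\subsection{Linearization}

We write $X_x\simeq X'_x$ if $\sum_x\sup_{s,t}|X_x-X'_x|\le Cn^{-1/2}$, where the supremum is over initial configurations and $t\le2T$. For a function $F(s,u,h)$ of a single spin $s$ and two real variables, define
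\begin{align}
\langle F\rangle_x=\frac12\sum_{i\in x}\bbE\big[F(S_i,u_i(S),h_i(S))-F(S_i',u_i(S'),h_i(S'))\big].
\end{align}
We also need
\begin{align}
Y_x=\frac12\sum_{i\in x}\bbE\big[(S_i'-\bar m_x)\,\delta u_i\big],\qquad|Y_x|\le2U_x .
\end{align}
Extend $F$ affinely from $s=\pm1$ to $s\in[-1,1]$. If $F$ and its first two derivatives are bounded by $C$ on the range of the arguments, then
\begin{align}\label{eq:lin}
\langle F\rangle_x\simeq F_s\,p_x+F_u\,U_x+F_{su}\,Y_x+F_h\,\frac{\beta J}2(Pp)_x ,
\end{align}
with derivatives evaluated at $(\bar m_x,\bar u_x,\bar h_x)$.

To see this, first change $S_i$ to $S_i'$, and then apply the mean value theorem in $(u,h)$. We have $\sum_{i\in x}\delta u_i\le(\kappa N)_x$, and $h_i(S)-h_i(S')=\beta J(PN)_x/n$ is the same for all $i\in x$. The error in Eq.~\eqref{eq:lin} is therefore at most $C\,\bbE[\zeta_x(QN)_x]$, which has the required bound by Eq.~\eqref{eq:zeta}.

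We now drop the index $x$. Taking $F=b$ gives
\begin{align}\label{eq:p}
\dot p\simeq-2(\cosh\bar u)\,p+2\bar aU-2(\sinh\bar u)\,Y,\qquad\bar a\coloneqq\cosh\bar u-\bar m\sinh\bar u .
\end{align}

To obtain equations for $U$ and $Y$, we use the time-dependent test functions
\begin{align}
F^\chi(s,u)=\chi(s)\,s\big(1-e^{-s(u-\bar u)}\big),\qquad\chi(s)=1\quad\text{or}\quad\chi(s)=s-\bar m .
\end{align}
Call their brackets $\tilde U$ and $\tilde Y$, respectively. By Eq.~\eqref{eq:lin}, $\tilde U\simeq U$ and $\tilde Y\simeq Y$. The exponential form lets Eq.~\eqref{eq:u} account exactly for the flips of all other players:
\begin{align}
(\partial_t+\cL)F^\chi={}&\dot\chi\,s\big(1-e^{-s(u-\bar u)}\big)+e^{-su}\big[F^\chi(-s,u)-F^\chi(s,u)\big]\notag\\
&+\chi(s)e^{-s(u-\bar u)}\big[G(u,h)-\dot{\bar u}\big].
\end{align}
By Eqs.~\eqref{eq:weighted} and \eqref{eq:ubar}, we may replace $\dot{\bar u}$ by $G(\bar u,\bar h)$ when taking the bracket, up to $\simeq$. The right-hand side then vanishes at $(u,h)=(\bar u,\bar h)$ for both values of $s$. At that point its $h$-derivative is $-\chi(s)$, and its $u$-derivative is
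\begin{align}
\dot\chi+e^{-s\bar u}[\chi(-s)-\chi(s)]+(r+2\cosh\bar u)\chi(s).
\end{align}
For $\chi=1$ this equals $r+2\cosh\bar u$. For $\chi=s-\bar m$, the first two terms add up to $b(s,\bar u)-b(\bar m,\bar u)=-2\chi\cosh\bar u$, so the total is $r\chi$. Equation~\eqref{eq:lin} now gives
\begin{align}\label{eq:UY}
\frac{d\tilde U}{dt}\simeq(r+2\cosh\bar u)\tilde U-\frac{\beta J}2Pp,\qquad\frac{d\tilde Y}{dt}\simeq r\tilde Y .
\end{align}

\subsection{Closing the estimate}

Introduce the weight and norm
\begin{align}
\omega(t)=e^{-\eta t}+Ae^{-\eta(2T-t)},\qquad\|X\|_\omega=\sum_x\sup_{s,t}\frac{|X_x(t)|}{\omega(t)} .
\end{align}
We have $|\dot\omega|\le\eta\omega$. All errors hidden in $\simeq$ have norm $O(n^{-1/2})$.

By Eq.~\eqref{eq:basic} and the hypothesis, $\sum_x\max_sU_x(2T)\le A/2$. Integrate Eq.~\eqref{eq:UY} backward from $2T$, using $Ae^{-r(2T-t)}\le\omega(t)$. This gives
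\begin{align}\label{eq:back}
\|Y\|_\omega\le1+O(n^{-1/2}),\qquad\|U\|_\omega\le\frac12+\frac{\beta_0J}{2(r+2-\eta)}\|p\|_\omega+O(n^{-1/2}).
\end{align}

In Eq.~\eqref{eq:p}, the coefficient $\bar a$ may exceed $\cosh\bar u$, so a direct bound would not reach $\bc$. We use instead the function $y=\sqrt{1-\bar m^2}$. It satisfies $y\le\min\{1,\bar a\}$ and $\dot y+2y\cosh\bar u=2\bar a/y$ for $t>0$. Hence
\begin{align}
\Big(\frac d{dt}+2\cosh\bar u\Big)(y\omega)\ge\Big(\frac{2\bar a}y-\eta y\Big)\omega\ge(2-\eta)\,\bar a\,\omega .
\end{align}
By comparison, the source $2\bar aU$ contributes at most $2\|U\|_\omega/(2-\eta)$ to $\|p\|_\omega$. The initial disagreement contributes at most $1$. The source containing $Y$ contributes at most $2(\sinh1)\|Y\|_\omega/(2-\eta)\le3\|Y\|_\omega$. Together with Eq.~\eqref{eq:back}, this yields
\begin{align}
\|p\|_\omega\le5+\vartheta\|p\|_\omega+O(n^{-1/2}).
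\end{align}
For $n\ge n_0$ we conclude that $\|p\|_\omega\le K$ and $\|U\|_\omega\le1+\vartheta K\le K$. Then $\Theta(T)\le K\omega(T)\le\frac12$, and Eq.~\eqref{eq:basic} gives $\|k\|\le4K\omega(0)\le8K$. This proves Eq.~\eqref{eq:boot}.

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

We prove both parts together. In case (a), put $m_\circ=1$ and $\delta=\bc/\beta$. In case (b), put $m_\circ=m_*(\beta)$ and $\delta=n^{-1/2}$. It suffices to show that, for $0<\epsilon<m_\circ/2$ and sufficiently small $\delta$,
\begin{align}\label{eq:goal}
|\mu(m_xm_y)-m_\circ^2|\le3\epsilon .
\end{align}
In case (a), all constants below depend only on $d$ and $\epsilon$. In case (b), they may also depend on $r$ and $\beta J$.

\subsection{Local free energy}

We apply the definition of $\cS$ also to laws on subsets of the players. The functional $\cS$ is nonnegative, is invariant under flipping any fixed set of spins, and is additive on product laws. It is also superadditive: $\cS$ of a law is at least the sum of $\cS$ over its marginals on disjoint sets. For the entropy term this is standard. For the other term, the Cauchy--Schwarz inequality shows that $\sum_s\sqrt{\nu(s)\nu(s^i)}$ cannot decrease when spins other than $i$ are summed out.

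Any law $\nu$ of $n$ spins, with empirical magnetization $m$, satisfies
\begin{align}\label{eq:site}
\cS(\nu)\ge n\,\nu(\varsigma(m))-(r+2)\sqrt n .
\end{align}
To prove this, let $l$ be the number of positive spins. On a hypercube edge from $s$ at level $l$ to $s'$ at level $l+1$, use $2\sqrt{\nu(s)\nu(s')}\le t_l\nu(s)+\nu(s')/t_l$ with $t_l=\sqrt{(l+1)/(n-l)}$. This gives
\begin{align}
\sum_i\sum_s\sqrt{\nu(s)\nu(s^i)}\le\nu\Big(\sqrt{(n-l)(l+1)}+\sqrt{l(n-l+1)}\Big)\le n\,\nu\big(\sqrt{1-m^2}\big)+2\sqrt n .
\end{align}
The Shannon entropy of $\nu$ is at most $\ln(n+1)+\nu(\ln\binom nl)$, and $\ln\binom nl\le n\ln2-n\int_0^m\operatorname{artanh}z\,dz$. Equation~\eqref{eq:site} follows.

We claim that there is $0<c\le1/(32d)$ such that, for every $\Lambda\subset\bbT$ and every law $\nu$ with marginal $\nu_{\Lambda^c}$ outside $\Lambda$,
\begin{align}\label{eq:local}
\frac{\cS(\nu)-\cS(\nu_{\Lambda^c})-n|\Lambda|\varsigma(m_\circ)}{n\beta J}+\frac18\sum_{x\in\Lambda}\nu(m_\circ^2-m_x^2)\ge c\sum_{x\in\Lambda}\nu\big((|m_x|-m_\circ)^2\big)-\delta|\Lambda| .
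\end{align}
In case (a), use $\cS(\nu)\ge\cS(\nu_{\Lambda^c})$, $\varsigma(1)\le r+2$, and $1-m^2\ge(1-|m|)^2$. In case (b), use superadditivity, Eq.~\eqref{eq:site}, and $f(m)-f(m_*)\ge c\beta J(|m|-m_*)^2$. The last inequality holds for small $c$ because $\pm m_*$ are the only minimizers of $f$ and are nondegenerate.

\subsection{Contours}

Let $\sigma_x$ be the sign of $m_x$, with $\sigma_x=+1$ if $m_x=0$. Define
\begin{align}
e_x=(|m_x|-m_\circ)^2+\sum_{y\sim x}(m_x-m_y)^2\le1+8d .
\end{align}
Call $x$ \emph{bad} if $e_x\ge\epsilon^2$, and call an edge \emph{broken} if $\sigma$ changes across it. An endpoint $x$ of a broken edge is bad, since $e_x\ge(|m_x|-m_\circ)^2+m_x^2\ge m_\circ^2/2$.

Fix an integer $R\ge1$ such that
\begin{align}\label{eq:R}
\tfrac12\epsilon^2(1+c/2)^R>(1+8d)(2R+1)^d .
\end{align}
Distances are measured in the maximum norm, and $\Gamma_t$ denotes the set of sites within distance $t$ of a set $\Gamma$. Link two bad sites if their distance is at most $R$, and call the resulting components \emph{clusters}. A cluster $\Gamma$ is \emph{small} if $R|\Gamma|\le L/4$, and \emph{large} otherwise. A \emph{contour} is either a small cluster or the union of all large clusters, if there are any.

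The broken edges of a contour form a cut, meaning the edge boundary of a set of sites. We check this with the cycle-space argument of Ref.~\cite{Timar}. A small cluster $\Gamma$ lies in the cube of radius $R|\Gamma|$ around any of its sites. Because $d\ge2$, the complement of this cube is connected and contains a straight winding loop in each direction. The broken edges of $\Gamma$ miss these loops. They meet each plaquette an even number of times, since all broken edges of a plaquette belong to one cluster. The plaquettes and these loops generate all cycles modulo two, so the broken edges of $\Gamma$ form a cut. The set of all broken edges is also a cut, and cuts are closed under symmetric difference. The claim follows for the union of the large clusters.

\begin{lemma}\label{lem:contour}
Let $\xi>0$. If $\delta$ is small enough, the following holds for all $L$, all nonempty $\Gamma\subset\bbT$, and all $\sigma\in\{-1,+1\}^{\Gamma_R}$. The event $\mathcal A$ that $\Gamma$ is a contour and the signs on $\Gamma_R$ equal $\sigma$ satisfies $\mu(\mathcal A)\le e^{-\xi|\Gamma|}$.
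\end{lemma}

\begin{proof}
Suppose that $\mu(\mathcal A)>e^{-\xi|\Gamma|}$. In this proof $\sigma$ denotes the prescribed, nonrandom signs. Choose $\rho\in\{-1,+1\}^{\bbT}$ that changes exactly across the broken edges of $\Gamma$. On $\mathcal A$, every bad site in $\Gamma_R$ belongs to $\Gamma$. Hence $\rho_x\sigma_x=\rho_y\sigma_y$ on every edge inside $\Gamma_R$.

\emph{Step 1: tilt.} We use an exponential weight, in the spirit of Agmon's estimates for ground states \cite{Agmon}. Let
\begin{align}
X=\sum_{x\in\Gamma}(\epsilon^2-e_x)_++\sum_{x\in\Gamma_R}(-\sigma_xm_x)_+,\qquad\nu\propto e^{-\theta X}\mu,\qquad\theta=\frac{8\xi}{c\epsilon^2}.
\end{align}
Since $X=0$ on $\mathcal A$,
\begin{align}
D(\nu\|\mu)+\theta\nu(X)=-\ln\mu(e^{-\theta X})\le\xi|\Gamma| .
\end{align}
Both terms on the left are nonnegative. In particular, $\nu(X)\le c\epsilon^2|\Gamma|/8$.

The function $X$ depends on at most $n(2R+1)^d|\Gamma|$ spins, and $\|\nabla_iX\|_\infty\le C_d/n$. Use Eq.~\eqref{eq:tilt}, the inequality $n[\cosh(z/n)-1]\le\cosh z$, and $(r+2)/(n\beta J)\le\delta$. We obtain
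\begin{align}\label{eq:upper}
\frac{\cF(\nu)-\cF(\mu)}{n\beta J}\le C\delta|\Gamma| ,
\end{align}
where $C$ depends only on $d$, $R$, $\xi$, and $\theta$.

\emph{Step 2: remove the contour.} Fix an integer $0\le t<R$, and let $\Lambda=\Gamma_t$. Define a law $\nu'$ as follows. Outside $\Lambda$, sample the spins from $\nu$ and multiply those at site $x$ by $\rho_x$. At each $x\in\Lambda$, use fresh independent spins of mean $\rho_x\sigma_xm_\circ$. Then
\begin{align}
\cS(\nu')=\cS(\nu_{\Lambda^c})+n|\Lambda|\varsigma(m_\circ).
\end{align}
Since $H$ is affine in each $m_x$, we may compute $\nu'(H)$ by replacing $m_x$ with its mean for $x\in\Lambda$. Now use the second form of Eq.~\eqref{eq:H}. The gradient terms inside $\Lambda$ vanish. The terms outside $\Lambda$ are unchanged, because $\rho$ changes only across edges inside $\Gamma$. An edge from $\Lambda$ to a site $y\notin\Lambda$ has squared gradient
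\begin{align}
(m_\circ-\sigma_ym_y)^2\le e_y+4(-\sigma_ym_y)_+ ,
\end{align}
expressed in the spins sampled from $\nu$. Such a site lies in $\Gamma_{t+1}\setminus\Gamma_t$ and has $2d$ edges.

Put $E_t=\sum_{x\in\Gamma_t}\nu(e_x)$. Equation~\eqref{eq:local} and $c\le1/(32d)$ give
\begin{align}\label{eq:lower}
\frac{\cF(\nu)-\cF(\nu')}{n\beta J}\ge cE_t-\frac18(E_{t+1}-E_t)-\frac12\nu(X)-\delta|\Gamma_R| .
\end{align}

\emph{Step 3: absorb the boundary term.} This is a version of the hole-filling argument \cite{Widman}. By Proposition~\ref{prop:var}, $\cF(\nu')\ge\cF(\mu)$. For small $\delta$, Eqs.~\eqref{eq:upper} and \eqref{eq:lower} therefore imply
\begin{align}
cE_t\le E_{t+1}-E_t+\tfrac14c\epsilon^2|\Gamma| .
\end{align}
We also have $E_t\ge E_0\ge\epsilon^2|\Gamma|-\nu(X)\ge\frac12\epsilon^2|\Gamma|$. Hence $E_{t+1}\ge(1+c/2)E_t$ for all $t<R$, and so $E_R\ge\frac12\epsilon^2(1+c/2)^R|\Gamma|$. But $E_R\le(1+8d)(2R+1)^d|\Gamma|$, which contradicts Eq.~\eqref{eq:R}.
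\end{proof}

\subsection{Summation}

Fix sites $x$ and $y$. Call a contour $\Gamma$ \emph{relevant} if it is the union of the large clusters, or if it is a small cluster within distance $R|\Gamma|$ of $x$ or $y$.

Suppose that there is no relevant contour. Then $x$ and $y$ are not bad. They lie outside the cube of every cluster, and hence on the same side of its cut. Thus $\sigma_x=\sigma_y$ and $|m_xm_y-m_\circ^2|\le2\epsilon$.

It remains to count the possible relevant contours. By the usual bound on connected sets in a graph of bounded degree, at most $C^l$ possible clusters of size $l$ contain a given site, where $C$ depends on $d$ and $R$. A relevant small cluster of size $l$ contains one of at most $2(2Rl+1)^d$ given sites. If a cluster of size $l$ is large, the whole torus has fewer than $(4Rl)^d$ sites. A total size $l$ can be split among several clusters in at most $2^l$ ways. Altogether, at most $C_1^l$ sets of size $l$ can occur as relevant contours, where $C_1$ depends only on $d$ and $R$.

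Sum Lemma~\ref{lem:contour} over these sets and over the signs. The probability that a relevant contour exists is at most
\begin{align}
\sum_{l\ge1}\Big(C_1\,2^{(2R+1)^d}e^{-\xi}\Big)^l .
\end{align}
Choose $\xi$ so that this sum is at most $\epsilon/2$, and then take $\delta$ as small as the lemma requires. Since $|m_xm_y-m_\circ^2|\le2$ always, Eq.~\eqref{eq:goal} follows.

\end{document}
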